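# Identification by Unobserved Heterogeneity in Sample Selection Models with Unknown Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a sample selection model in which both equations contain an unknown function of location and the distribution of the errors is unknown. We show that the heterogeneity in the selection equation is a source of identification. With discrete regressors and no heterogeneity, the outcome coefficients are in general not identified. They become identified once the range of the heterogeneity passes a threshold, however the heterogeneity in the outcome equation is related to it. The threshold is sharp, and a version of Euclid's algorithm computes it. With a binary regressor and a binary instrument it equals the larger of the two selection coefficients minus their greatest common divisor. Everywhere above the threshold, a spatial differencing estimator converges at the parametric rate and has an asymptotically normal t-statistic. If the outcome error has a linear conditional mean given the selection error, a curvature condition lets us drop the instrument as well.

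## 1 Introduction

Comparing neighbours is a standard way to remove omitted variables that change slowly over space (Black, 1999; Duranton, Gobillon and Overman, 2011; Druckenmiller and Hsiang, 2018). Klein and Tchuente (2020) carry the method over to the selection model of Heckman (1979). The obstacle is that the location effect of the selection equation sits inside the inverse Mills ratio. They assume normal errors, and they assume that this effect moves the ratio by the same amount for neighbouring individuals. The ratio is strictly convex (Sampford, 1953), so a nonzero effect can do this only for individuals with the same selection index. What spatial differencing identifies under selection therefore remains open.

We answer this question without either assumption. The answer is most striking for discrete regressors, where the heterogeneity identifies a model that would be unidentified without it.

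Suppose that wages depend on a binary qualification $x$, with coefficient $\delta$, and on local conditions. Employment depends on $x$ and on a binary instrument, with coefficients $\beta_x,\beta_z>0$, and on a local effect ranging over $[0,R]$. Let $m$ be the unknown selection bias as a function of the selection index. Where the local effect equals $t$, compare workers who have the qualification only, or the instrument only, with neighbours who have neither. The mean wage differences are
$$\Delta_x(t)=\delta+m(t+\beta_x)-m(t),\qquad \Delta_z(t)=m(t+\beta_z)-m(t).$$
Both are contaminated at every location. But if $R\ge\max(\beta_x,\beta_z)$, then for every $m$
$$\delta=\frac1{\beta_z}\left[\int_0^{\beta_z}\Delta_x(t)\,dt-\int_0^{\beta_x}\Delta_z(t)\,dt\right].\tag{1}$$

We develop this observation into four results.

1. For any compact support of the regressors there is a threshold $R^*$. Above it, $\delta$ is identified. Below it, identification fails for a dense set of error distributions (Theorem 1).
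2. The threshold is finite exactly under an exclusion restriction, and a binary instrument is enough. For discrete regressors we compute it (Theorems 2 and 5).
3. For discrete regressors, root-$n$ estimation is possible everywhere above the threshold (Theorems 3 and 4). This includes cases where $m$ is not identified.
4. Under a linear conditional mean for the errors and a curvature condition, neither an instrument nor normality is needed (Theorem 6).

Distribution-free estimators of selection models compare individuals with equal selection probabilities, or approximate $m$ by a series (Ahn and Powell, 1993; Das, Newey and Vella, 2003; Newey, 2009). Kyriazidou (1997) allows fixed effects by comparing two observations of one unit with nearly equal indices. These methods rest on continuous variation in the regressors, or on ties in the index. Chamberlain (1986) shows that some restriction on the slopes is needed. Without one, Lee (2009) and Honoré and Hu (2020) obtain bounds. Pan and Zhang (2024) and Kim and Lee (2025) restore point identification through nonlinear selection in regressors that enter the outcome linearly. That route is closed here, because location has an unrestricted effect on the outcome.

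The closest idea is in Brinch, Mogstad and Wiswall (2017), who show that covariates allow a binary instrument to identify richer finite-dimensional specifications of the selection term. Vytlacil and Yildiz (2007) and Feng (2024) match selection probabilities across values of the covariates. D'Haultfœuille and Février (2015) and Torgovitsky (2015) iterate matches to identify triangular models with discrete instruments. In our problem the selection term is unrestricted, and typically no finite combination of matched means isolates $\delta$.

The arithmetic behind the threshold goes back to the periodicity theorem of Fine and Wilf (1965). The subtractive algorithm comes from its extensions to several periods by Castelli, Mignosi and Restivo (1999) and Tijdeman and Zamboni (2003). Our estimator uses debiasing and sample splitting as in Chernozhukov et al. (2018). It also uses the principle that a functional of an unidentified function can be estimable when an adjoint equation has a solution (Santos, 2011; Severini and Tripathi, 2012; Bennett et al., 2022). That solvability is normally assumed. Here we prove it.

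Section 2 presents the model, identification and estimation. Section 3 solves the binary design. Section 4 treats models without an instrument, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Sample Selection Models with Spatial Heterogeneity

An individual has a location $S\in[0,1]^d$ and regressors $X=(x,z)$, with $x\in\mathbb R^q$. The two latent variables are

$$y_1^*=z'\beta+\theta(S)+\varepsilon_1\qquad\text{(selection)},$$
$$y_2^*=x'\delta+\gamma(S)+\varepsilon_2\qquad\text{(outcome)}.$$

We observe $X$, $S$, $D=1\{y_1^*>0\}$ and $Y=Dy_2^*$. Klein and Tchuente work with many clusters of bounded size. We express smoothness over space through the functions $\theta$ and $\gamma$, and let the sample fill the region.

**Assumption I1.** The support of $(X,S)$ is $\mathcal X\times[0,1]^d$, where $\mathcal X$ is compact and $z'\beta$ is not constant on $\mathcal X$. The functions $\theta$ and $\gamma$ are continuous.

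**Assumption I2.** The errors $(\varepsilon_1,\varepsilon_2)$ are independent of $(X,S)$, $\varepsilon_1$ has a continuous positive density, and $E|\varepsilon_2|<\infty$.

The regressors may depend on location, and $\gamma$ may be any continuous function of $\theta$. Location is therefore not an instrument.

A *structure* consists of $\beta,\delta,\theta,\gamma$ and an error distribution satisfying I1 and I2. Two structures are *equivalent* if they give the same distribution of the observables. A quantity is *identified* if it has the same value at all structures equivalent to the true one.

By moving a constant into $\varepsilon_1$, we take the range of the true $\theta$ to be $[0,R]$. Define the continuous functions
$$F(t)=P(\varepsilon_1>-t),\qquad m(t)=E[\varepsilon_2\mid\varepsilon_1>-t],\qquad M=m\circ F^{-1}.$$
The data determine, on all of $\mathcal X\times[0,1]^d$, the selection probability and the mean of the selected outcomes:
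$$p(X,s)=F(z'\beta+\theta(s)),\qquad \mu(X,s)=x'\delta+\gamma(s)+M(p(X,s)).\tag{2}$$

The next two conditions are used only where stated.

**Condition 1.** The constant, the coordinates of $x$, and $z'\beta$ are linearly independent functions on $\mathcal X$.

**Condition 2.** For each $t$, the measure $P(\varepsilon_2\in\cdot\,,\varepsilon_1>-t)$ has a positive density $g(\cdot,t)$. For every compact interval there is a constant $C$ such that
$$|\log g(\bar u,t)-\log g(u,t)|\le C|\bar u-u|,\qquad \log g(u,\bar t)-\log g(u,t)\ge(\bar t-t)/C$$
for all $u,\bar u$ and all $t<\bar t$ in the interval.

Condition 1 is the usual exclusion restriction. Condition 2 rules out recovering $\delta$ from the extreme tails of the outcome, as in D'Haultfœuille and Maurel (2013).

### 2.1 Identification and the Heterogeneity Threshold

Each ordered pair of points $(x,z),(\bar x,\bar z)$ of $\mathcal X$ defines a *step*
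$$(b,\xi)=\big((z-\bar z)'\beta,\ x-\bar x\big).$$
For $\eta\in\mathbb R^q$ and a function $c$ on an interval, consider the equations
$$c(t+b)-c(t)=\xi'\eta\quad\text{for every step, whenever } t \text{ and } t+b\text{ lie in the interval.}\tag{3}$$
Let $V(r)$ be the set of $\eta$ for which (3) has a continuous solution on $[0,r]$. It is a linear space and shrinks as $r$ grows. For $v\in\mathbb R^q$, define
$$R^*(v)=\inf\{r\ge0:\ v\perp V(r)\},\qquad R^*=\sup_vR^*(v),$$
with $\inf\emptyset=\infty$. These numbers depend only on $\mathcal X$ and $\beta$.

**Theorem 1.** *Let Assumptions I1 and I2 hold.*

*(i) If $v\perp V(R)$, and in particular if $R>R^*(v)$, then $v'\delta$ is identified.*

*(ii) If $R<R^*(v)$ and Condition 2 holds, then the identified set for $v'\delta$ contains an open interval around the true value.*

*(iii) Every error distribution satisfying I2 is a weak limit of distributions satisfying I2 and Condition 2. If it has a joint density, it is a limit in total variation.*

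**Proof of Theorem 1.** (i) Mark an equivalent structure with tildes. Put $\eta=\tilde\delta-\delta$ and $N=(\tilde M-M)\circ F$. Both structures satisfy (2) with the same $p$ and $\mu$, so
$$\tilde\gamma(s)-\gamma(s)=-x'\eta-N(z'\beta+\theta(s)).$$
Hence, for $t\in[0,R]$, the continuous function
$$c(t)=-x'\eta-N(z'\beta+t)\tag{4}$$
does not depend on $(x,z)\in\mathcal X$. Evaluate $c(t)$ at $(x,z)$ and $c(t+b)$ at $(\bar x,\bar z)$. The two arguments of $N$ coincide, which gives (3). Thus $\eta\in V(R)$ and $v'\eta=0$.

(ii) Choose $r\in(R,R^*(v))$ and $\eta\in V(r)$ with $v'\eta\ne0$. Equations (3) are preserved by translation and, on a slightly shorter interval, by convolution with a narrow smooth density. So they have a smooth solution $c$ on an open interval $I\supset[0,R]$.

Use (4) to define $N$ on the open set $\{z'\beta+t:(x,z)\in\mathcal X,\ t\in I\}$. By (3) the definition is consistent, and $N$ is smooth. Multiplying by a cutoff, we obtain $N\in C_c^\infty(\mathbb R)$ that satisfies (4) for $t\in[0,R]$.

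Let $C$ be the constant of Condition 2 for an interval containing the support of $N$. Multiply $(\eta,c,N)$ by any number small enough that $|N'|\le C^{-2}$, and set
$$\tilde g(u,t)=g(u-N(t),t).$$
By Condition 2, $\tilde g(u,t)$ is nondecreasing in $t$. It integrates over $u$ to $F(t)$, and it equals $g(u,t)$ for large $|t|$. Therefore $\int_{-\infty}^y\tilde g(u,t)\,du$ is the joint distribution function at $(t,y)$ of a pair $(-\tilde\varepsilon_1,\tilde\varepsilon_2)$ with the original marginals.

Combine these errors with $\beta$, $\theta$, $\tilde\delta=\delta+\eta$ and $\tilde\gamma=\gamma+c\circ\theta$. At $t=z'\beta+\theta(s)$, equation (4) gives
$$\tilde g\big(y-x'\tilde\delta-\tilde\gamma(s),t\big)=g\big(y-x'\delta-\gamma(s),t\big).$$
The two sides are the conditional densities of $Y$ on the event $D=1$ under the two structures. So the structures are equivalent. The small multiplier can have either sign, which proves the claim.

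(iii) With probability $\epsilon$, replace $\varepsilon_2$ by an independent copy. Then add independent Laplace noise of scale $\epsilon$. The resulting $g(\cdot,t)$ is a mixture of Laplace densities, so its logarithm is $1/\epsilon$-Lipschitz. Also
$$g(u,\bar t)-g(u,t)\ge\epsilon\,[F(\bar t)-F(t)]\,g(u,\infty)\ge\epsilon\,[F(\bar t)-F(t)]\,g(u,\bar t).$$
Hence $\log g(u,\bar t)-\log g(u,t)\ge\epsilon[F(\bar t)-F(t)]$, and Condition 2 holds. Letting $\epsilon\to0$ gives both forms of convergence. ∎

We now evaluate the threshold. Let $\mathcal A$ be the set of values of $z'\beta$. Let $\ell_+$ be the length of its longest gap, or zero if $\mathcal A$ is an interval. Let $\ell_-$ be the infimum of the distances between distinct points of $\mathcal A$.

When $\mathcal X$ is finite, list the steps with $b\ge0$. Starting from a length $r$, repeat the following moves until the list is empty.

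- **(a)** Delete every entry with $b>r$.
- **(b)** For every entry with $b=0$, record the equation $\xi'\eta=0$ and delete the entry.
- **(c)** Take the first entry $(b_1,\xi_1)$ with the smallest $b$. Subtract it from every other entry, and replace $r$ by $r-b_1$.

**Theorem 2.** *Let Assumptions I1 and I2 hold.*

*(i) For $r>\ell_++\ell_-$, the space $V(r)$ consists of the $\eta$ for which $x'\eta$ is an affine function of $z'\beta$ on $\mathcal X$. Consequently $R^*\le\ell_++\ell_-$ under Condition 1, and $R^*=\infty$ otherwise.*

*(ii) Suppose Condition 1 holds, $R>\ell_++\ell_-$, and the differences of points of $\mathcal A$ are not all integer multiples of one number. Then $\gamma$ is identified up to an additive constant, and so is $M$ on the range of $p$.*

*(iii) Let $\mathcal X$ be finite. If the algorithm stops, $V(r)$ is the solution set of the recorded equations. If it runs forever and the length has a positive limit, $V(r)$ consists of the solutions that also satisfy $\xi'\eta=\kappa b$, for some common $\kappa$, at all entries left after the last deletion. One of these two cases occurs for all but countably many $r$.*

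Since $V$ is monotone, part (iii) determines every $R^*(v)$.

**Proof of Theorem 2.** (i) If $x'\eta=\kappa z'\beta+\kappa_0$ on $\mathcal X$, then $c(t)=\kappa t$ solves (3) on any interval.

Conversely, let $c$ solve (3) on $[0,r]$. For steps $(b,\xi)$ and $(b_1,\xi_1)$ with $b,b_1\ge0$ and $b+b_1\le r$,
$$b_1\,\xi'\eta=\int_0^{b_1}[c(t+b)-c(t)]\,dt=\int_0^{b}[c(t+b_1)-c(t)]\,dt=b\,\xi_1'\eta.$$
Fix a step with $0<b_1<r-\ell_+$, and put $\kappa=\xi_1'\eta/b_1$. Every step with $|b|\le r-b_1$ then satisfies $\xi'\eta=\kappa b$. Since $r-b_1>\ell_+$, any two points of $\mathcal X$ are joined by a finite chain of such steps. So $x'\eta-\kappa z'\beta$ is constant.

(ii) For an equivalent structure, $\eta=0$ by part (i). The function $c$ in (4) then has every step length as a period, and it suffices to show that $c$ is constant. If $\ell_-=0$, this follows from continuity. Otherwise $\mathcal A$ is finite and has a gap $b$ with $b/\ell_-$ irrational. On $[0,b+\ell_-)$, the function $c$ is invariant under addition of $b$ modulo $b+\ell_-$. This rotation has dense orbits. So $c$ is constant there, and by periodicity on $[0,R]$.

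(iii) Moves (a) and (b) do not change the set of admissible $\eta$. Consider move (c). Given the equation for $(b_1,\xi_1)$ on $[0,r]$, we have $c(t+b-b_1)=c(t+b)-\xi_1'\eta$ for $0\le t\le r-b$. So the equation for $(b,\xi)$ on $[0,r]$ is equivalent to that for $(b-b_1,\xi-\xi_1)$ on $[0,r-b_1]$.

Moreover, a continuous solution of the equation for $(b_1,\xi_1)$ on $[0,r-b_1]$ extends to one on $[0,r]$. Set $c(t+b_1)=c(t)+\xi_1'\eta$, and interpolate linearly on $(r-b_1,b_1)$ if that interval is nonempty. Thus move (c) also preserves the admissible $\eta$. This settles the case in which the algorithm stops.

Suppose it runs forever and the length tends to $r_\infty>0$. The successive values of $b_1$ are summable, so they tend to zero. A solution $c$ agrees with an affine function on each grid $b_1\mathbb Z\cap[0,r_\infty]$. By continuity it is affine on $[0,r_\infty]$, with some slope $\kappa$.

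At a late round with $b_1<r_\infty$, we get $\xi_1'\eta=\kappa b_1$. Then $c(t)-\kappa t$ has period $b_1$ and is constant on the whole current interval. Hence all entries satisfy $\xi'\eta=\kappa b$, a property that move (c) does not affect. Conversely, this property makes $c(t)=\kappa t$ a solution.

Finally, the sequence of lists is determined by the finitely many deletions and the rounds in which they occur. There are countably many possibilities. For each, only $r=\sum b_1$ gives the limit zero. ∎

Part (ii) also applies to treatment effects. At $p=F(t)$ we have $E[\varepsilon_2\mid\varepsilon_1=-t]=M(p)+pM'(p)$ almost everywhere, and the additive constants in $\gamma$ and $M$ cancel. Applied to treated and untreated outcomes in turn, part (ii) therefore identifies the marginal treatment effect on the range of $p$. A binary instrument suffices, and the shape of the effect is unrestricted.

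### 2.2 Estimation and Asymptotic Properties

Identification does not by itself give a rate of convergence. Recovering $M$ means inverting a rotation, which is impossible for rational angles and can be arbitrarily unstable for irrational ones. We show that $\delta$ escapes this problem.

Take finitely many points $(x_j,z_j)\in\mathcal X$, and write $a_j=z_j'\beta$. Call functions $\omega_j\in C_c^\infty(0,R)$ *balancing weights* if
$$\sum_j\omega_j(t)=0\qquad\text{and}\qquad\sum_j\omega_j(t-a_j)=0\qquad\text{for all }t.\tag{5}$$
Their *value* is the vector $\sum_jx_j\int\omega_j$. The first equation makes the weights a spatial difference, which removes $\gamma$. The second removes $m$ after integration over $t$, as in (1).

**Lemma 1.** *Under Assumption I1, if $R>R^*(v)$, there are balancing weights with value $v$.*

**Proof of Lemma 1.** See the Appendix.

These weights depend on $\beta$ and $\theta$. The estimator below learns them from the selection probabilities and estimates neither parameter. From now on $\mathcal X=\{(x_j,z_j):j=1,\dots,K\}$. We write $J$ for an individual's cell and $p_j(s),\mu_j(s)$ for the functions in (2). Let $f_j(s)$ be the joint density of $(J,S)$.

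**Assumption E1.**
(i) The data are three independent random samples of size $n$.
(ii) The $f_j$ are bounded and bounded away from zero.
(iii) For an integer $k>d/2$, $\theta$ is $C^{k+1}$. The functions $F$ and $m$ are $C^3$.
(iv) $E\varepsilon_2^4<\infty$, and $\operatorname{Var}(\varepsilon_2\mid\varepsilon_1>-t)>0$ for all $t$.

**Assumption E2.** Estimators $\hat f_j>0$, $\hat p_j\in(0,1]$ and $\hat\mu_j$, computed from the first sample, have $L^2$ errors $o_p(n^{-1/4})$. The suprema of $1/\hat f_j$, $1/\hat p_j$ and $|\hat\mu_j|$ are $O_p(1)$.

Assumption E2 asks for the usual nonparametric rate, which is available when the functions have more than $d/2$ derivatives (Stone, 1982).

Let $H^k$ denote the Sobolev space of order $k$, and define the Hilbert spaces
$$\mathcal W=\Big\{w\in H^k((0,1)^d)^K:\ \sum_jw_j=0\Big\},\qquad\mathcal H=\mathbb R^q\times H^3(0,1).$$
For $w\in\mathcal W$ and a candidate $\alpha=(\delta,M)\in\mathcal H$, define $y\in\mathcal W$ and $A:\mathcal H\to\mathcal W$ by
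$$\langle w,y\rangle=\sum_j\int w_j\mu_j\,ds,\qquad\langle w,A\alpha\rangle=\sum_j\int w_j\,[x_j'\delta+M(p_j)]\,ds.$$
The range of $p$ lies in a compact subinterval of $(0,1)$. After modifying $M$ away from that subinterval, the true pair $\alpha_0$ belongs to $\mathcal H$. Because $\sum_jw_j=0$, equation (2) gives the differenced model $y=A\alpha_0$.

Let $E_r$ be the average over sample $r\in\{2,3\}$. Inside an average, functions are evaluated at the individual's $(J,S)$. Estimate $y$ and $A$ by
$$\langle w,\hat y_r\rangle=\sum_j\int w_j\hat\mu_j\,ds+E_r\Big[\frac{w}{\hat f}\,\frac{D(Y-\hat\mu)}{\hat p}\Big],$$
$$\langle w,\hat A_r\alpha\rangle=\sum_j\int w_j\,[x_j'\delta+M(\hat p_j)]\,ds+E_r\Big[\frac{w}{\hat f}\,M'(\hat p)(D-\hat p)\Big].\tag{6}$$

The estimator $\hat\tau$ of $v'\delta$ is computed as follows.

**Step 1.** Obtain $\hat f_j,\hat p_j,\hat\mu_j$ from the first sample.

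**Step 2.** On the second sample, solve two ridge problems:
$$\hat\alpha=(\hat\delta,\hat M)=\arg\min_\alpha\ \|\hat y_2-\hat A_2\alpha\|^2+n^{-1}\|\alpha\|^2,$$
$$\hat w=\arg\min_w\ \|\hat A_2^*w-(v,0)\|^2+n^{-1/2}\|w\|^2.$$

**Step 3.** On the third sample, compute
$$\hat\tau=v'\hat\delta+\langle\hat w,\ \hat y_3-\hat A_3\hat\alpha\rangle.$$

For an individual in the third sample, put
$$\zeta=\frac{\hat w}{\hat f}\left[\frac{D(Y-\hat\mu)}{\hat p}-\hat M'(\hat p)(D-\hat p)\right].\tag{7}$$
Let $\sigma_n^2$ be the variance of $\zeta$ given the first two samples.

**Theorem 3.** *Let Assumptions I1, I2, E1 and E2 hold, and let $v\neq0$ and $R>R^*(v)$. Then $\sigma_n$ and $1/\sigma_n$ are $O_p(1)$, and*
$$\sqrt n\,(\hat\tau-v'\delta)/\sigma_n\ \to^d\ \mathcal N(0,1).$$

**Proof of Theorem 3.** See the Appendix.

The theorem places no arithmetic condition on $\beta$. Together with Theorem 1, it shows that the model passes directly from nonidentification to the parametric rate as $R$ crosses the threshold.

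### 2.3 Estimator of Variance

When $M$ is not identified, neither $\hat M$ nor $\sigma_n$ need converge. Studentization is still valid because the third sample is independent of both. Let $\hat\sigma^2$ be the variance of the values (7) in that sample.

**Theorem 4.** *Under the assumptions of Theorem 3, $\hat\sigma/\sigma_n\to^p1$, and $\sqrt n(\hat\tau-v'\delta)/\hat\sigma\to^d\mathcal N(0,1)$.*

**Proof of Theorem 4.** The proof of Theorem 3 shows that the conditional fourth moment of $\zeta$ is $O_p(1)$. By Chebyshev's inequality, $\hat\sigma^2-\sigma_n^2=O_p(n^{-1/2})$. Both claims follow because $1/\sigma_n=O_p(1)$. ∎

## 3 A Binary Regressor and a Binary Instrument

Return to the design of the Introduction, with all four cells present and nonzero coefficients $\beta_x,\beta_z$. Let $\gcd(\beta_x,\beta_z)$ be the largest positive number of which both are integer multiples, and zero if their ratio is irrational.

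**Theorem 5.** *In this design,*
$$R^*=\max(|\beta_x|,|\beta_z|)-\gcd(\beta_x,\beta_z).$$

**Proof of Theorem 5.** Let $b\le B$ be the absolute values of the coefficients, and let $g_0$ be their gcd. If $b=B$, two cells with different $x$ have the same index, and $R^*=0$.

Suppose $b<B$. The gaps of $\mathcal A$ are $b$, $B-b$ and $b$, so Theorem 2(i) gives $R^*\le B$. For $r<B$, only two distinct steps of positive length can matter, with lengths $b_1=b$ and $b_2=B-b$. Their determinant $b_1\xi_2-b_2\xi_1$ equals $\pm\beta_z\ne0$.

On these two entries, move (c) is Euclid's algorithm. It preserves the determinant and the quantity $b_1+b_2-r$, whose initial value is $B-r$. An entry is therefore deleted by move (a) exactly when $\min(b_1,b_2)$ falls below this initial value. After such a deletion the remaining entry records nothing, and $V(r)=\mathbb R$.

If the ratio is irrational, $\min(b_1,b_2)\to0$ and a deletion occurs. If it is rational, the lengths decrease to $b_1=b_2=g_0$, so a deletion occurs exactly when $g_0<B-r$. When $g_0\ge B-r$, the next round records $\xi\eta=0$. Here $\xi\ne0$ because the determinant is nonzero, so $V(r)=\{0\}$. ∎

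The sufficient condition $R>\max(|\beta_x|,|\beta_z|)$ can be read from the data. It says that the range over space of the selection probability in one cell overlaps, in an interval of positive length, with its range in each of the two adjacent cells.

When $\beta_x/\beta_z$ is irrational, finite matching cannot replace the averaging in (1). Consider a finite sum $\sum_i\lambda_i\mu(X_i,s_i)$ whose coefficients add to zero at each location and at each selection probability, so that $\gamma$ and $M$ cancel. These are linear constraints with integer coefficients, so their solutions are spanned by integer vectors. They imply $\sum_i\lambda_iz_i'\beta=0$. For an integer vector, irrationality then forces $\sum_i\lambda_ix_i=0$. Thus $\delta$ cancels from every such sum.

## 4 Models without an Instrument

When $z=x$, Theorem 2 shows that no amount of heterogeneity is enough. This changes if we keep the linear relation between the errors used by Klein and Tchuente, while leaving their distributions unknown.

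**Condition 3.** $E[\varepsilon_2\mid\varepsilon_1]=\rho_0+\rho\varepsilon_1$ for some constants $\rho_0,\rho$.

Write $LM(p)=M(p)+pM'(p)$. Under Condition 3, $M$ is continuously differentiable and $LM(F(t))=\rho_0-\rho t$. With $\pi_j=\rho a_j$, it follows that
$$\pi_j+LM(p_j(s))\quad\text{does not depend on }j.\tag{8}$$

This is a second equation to which spatial differencing applies. We enlarge the parameter to $\alpha=(\delta,\pi,M)\in\mathbb R^q\times\mathbb R^K\times H^4(0,1)$ and the weights to $(w,\bar w)\in\mathcal W^2$. To the definition of $A$, and to (6), we add the same expression with $(\bar w,\pi_j,LM)$ in place of $(w,x_j'\delta,M)$. The corresponding term is subtracted in (7), and $(v,0)$ becomes $(v,0,0)$. The three steps are otherwise unchanged.

**Theorem 6.** *Let Assumptions I1, I2, E1, E2 and Condition 3 hold. Suppose that the constant and the coordinates of $x$ are linearly independent on $\mathcal X$, and that $R>\ell_+$. Suppose also that $F$ is smooth and that $F/F'$ is strictly increasing and strictly convex. Then $\delta$ is identified among structures satisfying Condition 3. The conclusions of Theorems 3 and 4 hold for the enlarged estimator and every $v\ne0$.*

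**Proof of Theorem 6.** See the Appendix.

A single binary regressor is allowed, and the requirement is then $R>|\beta|$. The curvature condition holds for normal errors, where $F/F'=\int_0^\infty e^{tu-u^2/2}du$. It also holds for logistic errors, where $F/F'=1+e^t$. The estimator does not use knowledge of $F$.

Since $m+(F/F')m'=\rho_0-\rho t$, an affine nonconstant $m$ makes $F/F'$ affine. A linear selection term, which is the case in which the location effect differences out exactly, therefore lacks the curvature used here.

## 5 Conclusion

With unknown errors, spatial differencing identifies the outcome coefficients when the selection effect varies enough across locations. We have found the amount that is needed. For discrete regressors, any larger amount gives root-$n$ estimation and standard inference.

Several questions remain. We do not settle the boundary case $R=R^*$ in general. The limit theory is pointwise in the parameters, and we make no claim of efficiency. The estimator relies on smooth heterogeneity and a dense sample, so it does not cover unrelated effects in clusters of bounded size. We have not studied its small-sample behaviour.

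## Appendix

**Proof of Lemma 1.** The values of balancing weights form a linear subspace $U\subset\mathbb R^q$. Fix $r\in(R^*(v),R)$. We show that $U^\perp\subset V(r)$. Since $v\perp V(r)$, this gives $v\in U$.

The argument uses chains of the kind studied by Marshall and O'Farrell (1979). It also uses the principle of Gottschalk and Hedlund (1955) that bounded sums along orbits yield a solution of a difference equation.

Let $\eta\perp U$. Choose $\epsilon>0$ with $R-12\epsilon>r$, and put $I=[4\epsilon,R-4\epsilon]$. Fix a countable dense subset of $\mathcal X$ and use, for now, only steps between its points.

A *path* is a sequence $t_0,\dots,t_T$ in $I$, together with steps $(b_i,\xi_i)$ such that $t_i=t_{i-1}+b_i$. Its *displacement* is $e=t_T-t_0$, and its *gain* is $G=\sum_i\xi_i'\eta$.

*Weights from a path.* Let $\psi$ be smooth and supported in $[-3\epsilon,3\epsilon]$. If step $i$ is $(a_j-a_l,x_j-x_l)$, add $\psi(\cdot-t_{i-1})$ to $\omega_j$ and subtract $\psi(\cdot-t_i)$ from $\omega_l$. The resulting functions lie in $C_c^\infty(0,R)$. They satisfy the second equation of (5), because $t_{i-1}+a_j=t_i+a_l$. Moreover,
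$$\sum_j\omega_j(t)=\psi(t-t_0)-\psi(t-t_0-e),\qquad\sum_jx_j'\eta\int\omega_j=G\int\psi.\tag{9}$$
If $e=0$ the weights are balancing, and so $G=0$.

*Paths that nearly return.* Divide $I$ into finitely many windows of length at most $\epsilon$. Take two paths whose four endpoints lie in one window. Denote their starting points, displacements and gains by $(t_0,e,G)$ and $(\bar t_0,\bar e,\bar G)$.

Let $\Lambda$ be smooth, equal to $0$ on $(-\infty,-\epsilon]$ and to $1$ on $[\epsilon,\infty)$. Apply the construction to the two paths with
$$\psi(u)=\Lambda(u)-\Lambda(u-\bar e),\qquad\bar\psi(u)=\Lambda(u+\bar t_0-t_0)-\Lambda(u+\bar t_0-t_0-e).$$
These functions are supported in $[-3\epsilon,3\epsilon]$ and have integrals $\bar e$ and $e$. For both paths, the first sum in (9) equals
$$\Lambda(u)-\Lambda(u-e)-\Lambda(u-\bar e)+\Lambda(u-e-\bar e),\qquad u=t-t_0.$$
The difference of the two sets of weights is therefore balancing, and $\bar eG=e\bar G$. Hence each window has a number $\kappa$ such that $G=\kappa e$ for every path that starts and ends in it. The gains of such paths are thus bounded.

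*All gains are bounded.* Follow an arbitrary path up to its last visit to its starting window, take the next step, and repeat. No window is used twice. The path splits into a bounded number of single steps and of paths that return to their window. Since $\mathcal X$ is compact, its gain is bounded by a constant that does not depend on the path.

*A solution of (3).* Let $c_0(t)$ be the supremum of the gains of paths ending at $t\in I$, including the path with no steps. This function is bounded. It is Borel, since there are countably many sequences of steps and each is feasible for an interval of endpoints.

Appending a step gives $c_0(t+b)\ge c_0(t)+\xi'\eta$ whenever $t,t+b\in I$. The reversed step gives equality. Convolve $c_0$ with a smooth density supported in $[-\epsilon,\epsilon]$. The result is continuous and solves (3) on $[5\epsilon,R-5\epsilon]$ for a dense set of steps. By continuity it solves (3) for all steps on $[6\epsilon,R-6\epsilon]$. Hence $\eta\in V(r)$. ∎

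**Proof of Theorem 3.** *The adjoint equation has a solution.* Take balancing weights $\omega_j$ with value $v$, all supported in $[\epsilon,R-\epsilon]$. Choose two balls of equal radius inside the cube, with centres $s_0$ and $s_0+\nu$, such that $\theta<\epsilon$ on the first and $\theta>R-\epsilon$ on the second. Let $\chi$ be a smooth density supported in the first ball, and put
$$Q(s)=\nu'\nabla\theta(s)\int_0^1\chi(s-u\nu)\,du.$$
For continuous $\varphi$ vanishing outside $[\epsilon,R-\epsilon]$, the fundamental theorem of calculus gives
$$\int\varphi(\theta(s))Q(s)\,ds=\int\chi(s)\int_{\theta(s)}^{\theta(s+\nu)}\varphi(t)\,dt\,ds=\int\varphi(t)\,dt.\tag{10}$$
Set $w_j=(\omega_j\circ\theta)\,Q$. By E1(iii) and (5), $w\in\mathcal W$. By (10) and (5), for every $\alpha=(\delta,M)\in\mathcal H$,
$$\langle w,A\alpha\rangle=\sum_j\int\omega_j(t)\,[x_j'\delta+M(F(t+a_j))]\,dt=v'\delta.$$
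Thus $A^*w=(v,0)$. Let $w_0$ be the solution of smallest norm. It is nonzero and lies in the closure of the range of $A$.

*Estimation of $y$ and $A$.* By Sobolev embedding, the norm of $\mathcal W$ dominates the supremum norm and that of $H^3(0,1)$ dominates the $C^2$ norm. Let $\bar y$ and $\bar A$ be the expectations of $\hat y_r$ and $\hat A_r$ given the first sample. Then
$$\langle w,\bar y-y\rangle=\sum_j\int w_j(\hat\mu_j-\mu_j)\Big(1-\frac{f_jp_j}{\hat f_j\hat p_j}\Big)ds,$$
$$\langle w,(\bar A-A)\alpha\rangle=\sum_j\int w_j\Big[M(\hat p_j)-M(p_j)-\frac{f_j}{\hat f_j}M'(\hat p_j)(\hat p_j-p_j)\Big]ds.$$
The last bracket is at most $\|M\|_{C^2}\big(|\hat p_j-p_j|^2+|\hat p_j-p_j|\,|\hat f_j-f_j|/\hat f_j\big)$ in absolute value. By E2 and the Cauchy–Schwarz inequality,
$$\|\bar y-y\|+\|\bar A-A\|=o_p(n^{-1/2}).\tag{11}$$

Given the first sample, $\hat y_r-\bar y$ is an average of independent centred elements of $\mathcal W$ with second moments $O_p(1)$. Each summand of the average in (6) is an operator of rank at most one, with Hilbert–Schmidt norm bounded by a common $O_p(1)$ quantity. Computing variances in these two Hilbert spaces gives
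$$\|\hat y_r-y\|+\|\hat A_r-A\|=O_p(n^{-1/2}).\tag{12}$$

*The first ridge problem.* By (12), its criterion at $\alpha_0$ is $O_p(n^{-1})$. So $\|\hat\alpha\|=O_p(1)$ and $\|\hat y_2-\hat A_2\hat\alpha\|=O_p(n^{-1/2})$. Using (12) again,
$$\|A(\hat\alpha-\alpha_0)\|=O_p(n^{-1/2}).\tag{13}$$

*The second ridge problem.* Its criterion at $w_0$ is $O_p(n^{-1})+n^{-1/2}\|w_0\|^2$. Hence
$$\|\hat w\|^2\le\|w_0\|^2+o_p(1),\qquad\|A^*(\hat w-w_0)\|=o_p(1).$$
The second bound gives $\langle\hat w-w_0,A\alpha\rangle\to^p0$ for each fixed $\alpha$. Approximating $w_0$ by elements $A\alpha$, we get $\langle\hat w-w_0,w_0\rangle\to^p0$. Therefore
$$\|\hat w-w_0\|^2=\|\hat w\|^2-\|w_0\|^2-2\langle\hat w-w_0,w_0\rangle=o_p(1).\tag{14}$$

*The limit distribution.* Let $\bar E$ denote expectation given the first two samples. Since $v'(\hat\delta-\delta)=\langle w_0,A(\hat\alpha-\alpha_0)\rangle$,
$$\hat\tau-v'\delta=(E_3\zeta-\bar E\zeta)+\langle w_0-\hat w,\ A(\hat\alpha-\alpha_0)\rangle+\langle\hat w,\ \bar y-y-(\bar A-A)\hat\alpha\rangle.$$
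The second term is $o_p(n^{-1/2})$ by (13) and (14). The third is $o_p(n^{-1/2})$ by (11).

By E1(iv), E2 and the bounds on $\hat w$ and $\hat\alpha$, we have $\bar E\zeta^4=O_p(1)$. In particular $\sigma_n=O_p(1)$. Conditioning on $(D,J,S)$ gives
$$\sigma_n^2\ge\sum_j\int\frac{\hat w_j^2\,f_jp_j}{\hat f_j^2\,\hat p_j^2}\operatorname{Var}\big(\varepsilon_2\mid\varepsilon_1>-a_j-\theta(s)\big)\,ds.$$
By (14) and E2, the right side converges in probability to a constant, which is positive because $w_0\ne0$. So $1/\sigma_n=O_p(1)$. The Berry–Esseen inequality, applied conditionally to $E_3\zeta-\bar E\zeta$, completes the proof. ∎

**Proof of Theorem 6.** Take two cells $j,l$ with $b=a_j-a_l\in(0,R)$. Write $h(t)=(F/F')(a_l+t)$, and write $\Delta\varphi(t)=\varphi(t+b)-\varphi(t)$ for any function $\varphi$. We construct $\omega,\bar\omega\in C_c^\infty(0,R)$ such that
$$\int\omega=1,\qquad\int\bar\omega=0,\qquad\int\omega\,\Delta N+\int\bar\omega\,\Delta(N+hN')=0\quad\text{for all }N\in C^1.\tag{15}$$

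The function $\Delta h$ is positive and strictly increasing. So $B(u)=\int_u^{u+b}dt/\Delta h(t)$ is strictly decreasing. We can therefore choose $\omega_0\in C_c^\infty(0,R-b)$ with $\int\omega_0=1$ and $\int\omega_0B=0$. Put
$$\Omega(t)=\int_{t-b}^t\omega_0,\qquad\bar\omega=-\frac{\Omega}{\Delta h},\qquad\omega=\omega_0-\bar\omega+\big(\bar\omega\,h(\cdot+b)\big)'.$$
Then $\int\bar\omega=-\int\omega_0B=0$ and $\int\omega=1$. Also
$$\Delta(N+hN')=\Delta N+h(\cdot+b)\,(\Delta N)'+(\Delta h)\,N'.$$
After an integration by parts, the last expression in (15) equals $\int\omega_0\,\Delta N-\int\Omega N'$, which is zero by Fubini's theorem. If $b=0$, then (15) holds with $\bar\omega=0$ and any $\omega$ of integral one.

Now take any equivalent structure satisfying Condition 3, and put $N(t)=(\tilde M-M)(F(a_l+t))$. On $[0,R]$, equation (2) gives $\Delta N=-(x_j-x_l)'(\tilde\delta-\delta)$. Since $N+hN'=(L\tilde M-LM)(F(a_l+\cdot))$, equation (8) shows that $\Delta(N+hN')$ is constant there. By (15), $(x_j-x_l)'(\tilde\delta-\delta)=0$.

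Because $R>\ell_+$, this applies to every pair of cells that are consecutive in the order of the index. Their differences $x_j-x_l$ span $\mathbb R^q$. So $\delta$ is identified.

For estimation, take $Q$ as in (10). Set $w_j=-w_l=(\omega\circ\theta)Q$ and $\bar w_j=-\bar w_l=(\bar\omega\circ\theta)Q$, with zero in the other cells. By (10) and (15), the enlarged operator satisfies $A^*(w,\bar w)=(x_j-x_l,0,0)$. By linearity the adjoint equation has a solution for every $v$.

By (2) and (8), $y=A\alpha_0$ still holds. The map $L:H^4(0,1)\to H^3(0,1)$ is bounded, so (11)–(14) and the fourth-moment bound follow as before. The term added to $\zeta$ is a function of $(D,J,S)$, so the lower bound on $\sigma_n^2$ is unchanged. Its limit is positive because the first component of the smallest solution satisfies $\sum_jx_j\int w_j=v\ne0$. The conclusions of Theorems 3 and 4 follow. ∎

## References

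Ahn, H. and J. L. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics* 58.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Black, S. E. (1999). Do better schools matter? Parental valuation of elementary education. *Quarterly Journal of Economics* 114.

Brinch, C. N., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. *Journal of Political Economy* 125.

Castelli, M. G., F. Mignosi and A. Restivo (1999). Fine and Wilf's theorem for three periods and a generalization of Sturmian words. *Theoretical Computer Science* 218.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

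Das, M., W. K. Newey and F. Vella (2003). Nonparametric estimation of sample selection models. *Review of Economic Studies* 70.

D'Haultfœuille, X. and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

D'Haultfœuille, X. and A. Maurel (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29.

Druckenmiller, H. and S. Hsiang (2018). Accounting for unobservable heterogeneity in cross section using spatial first differences. arXiv:1810.07216.

Duranton, G., L. Gobillon and H. G. Overman (2011). Assessing the effects of local taxation using microgeographic data. *Economic Journal* 121.

Feng, J. (2024). Matching points: Supplementing instruments with covariates in triangular models. *Journal of Econometrics* 238.

Fine, N. J. and H. S. Wilf (1965). Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society* 16.

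Gottschalk, W. H. and G. A. Hedlund (1955). *Topological Dynamics*. American Mathematical Society.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* 47.

Honoré, B. E. and L. Hu (2020). Selection without exclusion. *Econometrica* 88.

Kim, D. and Y. J. Lee (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

Klein, A. and G. Tchuente (2020). Spatial differencing for sample selection models with unobserved heterogeneity. arXiv:2009.06570.

Kyriazidou, E. (1997). Estimation of a panel data sample selection model. *Econometrica* 65.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76.

Marshall, D. E. and A. G. O'Farrell (1979). Uniform approximation by real functions. *Fundamenta Mathematicae* 104.

Newey, W. K. (2009). Two-step series estimation of sample selection models. *Econometrics Journal* 12.

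Pan, Z. and Y. Zhang (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics* 24.

Santos, A. (2011). Instrumental variable methods for recovering continuous linear functionals. *Journal of Econometrics* 161.

Severini, T. A. and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* 170.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Tijdeman, R. and L. Zamboni (2003). Fine and Wilf words for any periods. *Indagationes Mathematicae* 14.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

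Vytlacil, E. and N. Yildiz (2007). Dummy endogenous variables in weakly separable models. *Econometrica* 75.
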